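# The Price of Post-hoc Selection: The Worst-Case Value of Knowing the Cardinality in Noise-Free Hypervolume Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective optimizer that must recommend $M$ solutions can use $M$ during the search, or ignore it and select a subset afterwards. Recent experiments favor the first option and suggest that its advantage fades as $M$ grows. We determine how large this advantage can be.

Consider a fixed number $K$ of noise-free objectives with values in $[0,1]$. We compare the budget that a deterministic post-hoc strategy needs for hypervolume regret $2\varepsilon$ with the budget that cardinality-aware strategies need for regret $\varepsilon$. Over all function classes and all intervals of admissible cardinalities up to $M$, the largest ratio has order $\min\{M,\varepsilon^{-1/3}\}$ for $K=2$ and $\min\{M,\varepsilon^{-(K-1)/K}\}$ for every $K\ge3$. For two and three objectives we also determine its order at every scale of the cardinality: it rises linearly and then decays to a constant by explicit power laws. The upper bounds come from a wrapper that turns any cardinality-aware solver into a post-hoc one. The lower bounds use constructed function classes and hold against all post-hoc strategies, including randomized ones.

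## 1 Introduction

Multi-objective Bayesian optimization (MOBO) searches for trade-offs between expensive objectives. Its user can usually inspect or deploy only a few of them. The customary procedure collects an archive of evaluations and then extracts the $M$ points of largest joint hypervolume.

Wang, Branke and Poloczek (2026) argue that this wastes evaluations. They formulate MOBO with Cardinality-Aware Pareto Selection (MOBO-CAPS) and propose two acquisition functions, REHVI and CHO-UCB, that use $M$ throughout the search. In their experiments these outperform post-hoc selection, by a margin that tends to shrink as $M$ increases. Their regret theorem concerns batched CHO-UCB alone, so the comparison that motivates the setting remains empirical.

Experiments with particular acquisition functions cannot tell us whether the gain comes from knowing $M$, or whether a better post-hoc method would recover it. In this paper we compare the best strategies of each kind. We call the largest possible ratio of their budgets the *price of post-hoc selection*.

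Our contributions are threefold.

1. We determine the order of the price over cardinalities up to $M$, for every fixed number of objectives (Theorem 5.2).
2. For two and three objectives, we determine its order for cardinalities of any given magnitude (Table 1). This gives a worst-case form of the observation that the advantage fades.
3. We give a wrapper, Adaptive Cardinality Refinement (ACR), that attains these bounds. It runs an aware solver at a few cardinalities and pools the evaluations. Its guarantee holds on each individual function on which the solver is accurate.

All results assume noise-free, bounded objectives and allow the post-hoc strategy twice the regret.

Section 2 reviews related work and Section 3 defines the price. Section 4 presents ACR. Section 5 gives the lower bounds and the main theorem, and Section 6 concludes. Pseudocode and full proofs are in the appendices.

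## 2 Literature Review

The closest work is Wang et al. (2026). A recommendation set of prescribed size also appears in the hypervolume knowledge gradient (Daulton et al., 2023) and in recent bandit formulations (Gutowski et al., 2026; Xue et al., 2026). Jiang et al. (2026) question the need to approximate the whole front when there are many objectives. We know of no earlier tight bounds on the cost of learning the cardinality only after the search.

For known fronts, Auger et al. (2009) study optimal sets of a given size. Selecting such a set from a finite pool takes polynomial time for two objectives (Bringmann et al., 2014) and is NP-hard for three (Bringmann, Cabello and Emmerich, 2017). Our lower bounds borrow the lattice scaffold and the slightly protruding points of that hardness proof. Incremental maximization (Bernstein et al., 2017) also deals with an unknown cardinality, but asks for nested solutions to a known instance. Our solutions need not be nested, and the instance is unknown.

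Our upper bound builds on three further ideas.

- Concavity of the optimal value for two objectives is an instance of a known property of Monge path problems (Aggarwal et al., 1994).
- Planar exchange graphs come from Mustafa and Ray (2010), and were adapted to cardinality constraints by Chaplick et al. (2018). Balancing separators by splitting a necklace is in the spirit of Bhatt and Leighton (1984).
- The refinement step resembles sandwich approximation of convex functions (Rote, 1992).

## 3 Problem Statement

Fix $K\ge2$ and $\varepsilon\in(0,1)$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $K$. Intervals of cardinalities are finite sets of consecutive positive integers.

We maximize $\mathbf f:\mathcal X\to[0,1]^K$ with reference point $0$. For a finite set $S$, let $\mathrm{HV}(S)$ be the volume of $\bigcup_{p\in S}[0,p]$. For $Y\subseteq[0,1]^K$ put
$$H_M(Y)=\sup\{\mathrm{HV}(S):S\subseteq Y,\ |S|\le M\}.$$

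A *strategy* with budget $T\ge1$ adaptively chooses at most $T$ inputs and observes their values without noise. These values form its *archive* $Y_T$. As in MOBO-CAPS, the recommendation is the best subset of the archive, so the regret at cardinality $M$ is
$$r_M=H_M(\mathbf f(\mathcal X))-H_M(Y_T).$$
Only evaluations are counted. Strategies are deterministic unless stated otherwise.

A *problem* consists of a class $\mathcal F$ of functions on a common domain and an interval $J$ of admissible cardinalities. Both are known to the strategy. Let $T_{\rm post}(\mathcal F,J,\varepsilon)$ be the least budget of a single strategy with $r_M\le\varepsilon$ for all $\mathbf f\in\mathcal F$ and $M\in J$. If $M$ is announced in advance, the required budget is
$$T_{\rm aware}(\mathcal F,J,\varepsilon)=\max_{M\in J}T_{\rm post}(\mathcal F,\{M\},\varepsilon).$$

**Definition 3.1 (Price of post-hoc selection).** For an interval $I$, let
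$$\Pi_K(I,\varepsilon)=\sup\frac{T_{\rm post}(\mathcal F,J,2\varepsilon)}{T_{\rm aware}(\mathcal F,J,\varepsilon)},$$
where the supremum is over all problems with $J\subseteq I$ and finite denominator.

Trivially $1\le\Pi_K(I,\varepsilon)\le|I|$. To state sharper bounds, we write
$$u=m^{-K/(K-1)},\qquad L=\varepsilon/u.$$
At cardinality $m$, one extra point is worth $O(u)$ (Lemma B.1), so $L$ expresses the tolerance as a number of points. Define
$$\pi_2^-(m,\varepsilon)=1+\min\Big\{m,\sqrt{m/L}\Big\},$$
$$\pi_K^-(m,\varepsilon)=1+\min\Big\{m,\ \sqrt{m/L}+m/L^{\kappa}\Big\},\qquad \kappa=\frac{2K-3}{2K-4}\qquad(K\ge3).$$
Set $\pi_K^+=\pi_K^-$ for $K\le3$, and $\pi_K^+(m,\varepsilon)=1+\min\{m,m/L\}$ for $K\ge4$.

## 4 Proposed Approach

A simple way to serve all cardinalities near $m$ is to run an aware solver at steps of order $L$ and round $M$ down. This takes $O(1+m/L)$ runs, and we use it for $K\ge4$. For two and three objectives it is wasteful, because pieces of different runs can be combined into good sets of intermediate sizes.

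### 4.1 Mixing Solutions of Different Cardinalities

**Lemma 4.1 (Mixing inequality).** Let $K\in\{2,3\}$ and let $\theta=2^{-k}$ for an integer $k\ge1$. Suppose that $a$, $b$ and $M=(1-\theta)a+\theta b$ are integers in $[m,2m]$. Then every $Y\subseteq[0,1]^K$ satisfies
$$H_M(Y)\ge(1-\theta)H_a(Y)+\theta H_b(Y)-e(\theta),$$
where $e(\theta)=0$ for $K=2$, and $e(\theta)=C_2\,u\sqrt{\theta m}$ for $K=3$ with an absolute constant $C_2$.

For three objectives, the proof replaces a $\theta$-fraction of one set by a $\theta$-fraction of the other. The seam costs $O(\sqrt{\theta m})$ extra points. The error thus depends on the size of the exchanged piece, which is what allows a tight bound.

### 4.2 Adaptive Cardinality Refinement (ACR)

A *call at $M$* runs a given aware solver for cardinality $M$. Let $v(M)$ be the value of $H_M$ on the archive of that run. ACR bisects the range of cardinalities until a second difference shows that $v$ is roughly affine on each piece. It then calls the solver on a uniform grid within each piece and returns the union of all archives. Appendix A gives the pseudocode.

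**Theorem 4.2 (Cost of ACR).** Fix $\mathbf f:\mathcal X\to[0,1]^K$ and an interval $J$. Suppose that a call at any $M\in J$ has regret $r_M\le\varepsilon$ on $\mathbf f$. Then ACR makes $O(\max_{m\in J}\pi_K^+(m,\varepsilon))$ calls, and its archive has $r_M\le2\varepsilon$ for all $M\in J$ simultaneously.

The theorem needs no smoothness or surrogate model. It applies to REHVI or CHO-UCB on any function on which they reach the stated accuracy. The proof is in Appendix B.3, together with a version for expected regret under an arbitrary prior.

## 5 Lower Bounds and Main Result

The next theorem applies to all post-hoc strategies, whether or not they call an aware solver.

**Theorem 5.1 (Hard problems).** There is $c>0$ such that, whenever $c\,\pi_K^-(m,\varepsilon)\ge1$, there are an interval $J\subseteq[m,2m]$, a finite class $\mathcal F$ of $C^\infty$ functions $[0,1]\to[0,1]^K$, and a budget $T$ with the following properties.

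1. For each $M\in J$, some strategy with budget $T$ has $r_M=0$ on all of $\mathcal F$.
2. Every randomized strategy with budget at most $c\,\pi_K^-(m,\varepsilon)\,T$ has $\mathbb E\,r_M>2\varepsilon$ for some $\mathbf f\in\mathcal F$ and $M\in J$.

The proof builds many sets of points, each costly to find and useful only in its own window of cardinalities. An aware strategy searches for one of them, while a post-hoc strategy must search for all. The difficulty lies in making the windows narrow and the gains large.

Independent gadgets give about $\sqrt{m/L}$ windows. For $K\ge3$ we also couple the points along a lattice, so that a hidden set is useful only if nearly all of it is selected. An isoperimetric argument then confines it to a window of width $O(1+L^\kappa)$.

**Theorem 5.2 (The price of post-hoc selection).** For every $K\ge2$, $M\ge1$ and $\varepsilon\in(0,1)$,
$$\Pi_K([1,M],\varepsilon)\asymp
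\begin{cases}\min\{M,\ \varepsilon^{-1/3}\},&K=2,\\[2pt] \min\{M,\ \varepsilon^{-(K-1)/K}\},&K\ge3.\end{cases}$$
More generally, for every $I=[M_-,M_+]$ with $M_+\ge2M_-$,
$$\max_{m\in I}\pi_K^-(m,\varepsilon)\lesssim\Pi_K(I,\varepsilon)\lesssim\max_{m\in I}\pi_K^+(m,\varepsilon).$$
The two sides coincide for $K\in\{2,3\}$.

**Table 1.** The order of $\Pi_K([m,2m],\varepsilon)$.

| $K$ | Range of $m$ | Price |
|---|---|---|
| 2 | $m\le\varepsilon^{-1/3}$ | $m$ |
| 2 | $\varepsilon^{-1/3}\le m\le\varepsilon^{-1}$ | $\varepsilon^{-1/2}m^{-1/2}$ |
| 2 | $m\ge\varepsilon^{-1}$ | $1$ |
| 3 | $m\le\varepsilon^{-2/3}$ | $m$ |
| 3 | $\varepsilon^{-2/3}\le m\le\varepsilon^{-1}$ | $\varepsilon^{-3/2}m^{-5/4}$ |
| 3 | $\varepsilon^{-1}\le m\le\varepsilon^{-2}$ | $\varepsilon^{-1/2}m^{-1/4}$ |
| 3 | $m\ge\varepsilon^{-2}$ | $1$ |

Below the peak, running the solver separately for every cardinality is worst-case optimal up to a constant. This is so even when $M$ is known within a factor of two. At the other end, for every $K$, knowing $M$ saves only a constant factor once all admissible cardinalities are at least $\varepsilon^{-(K-1)}$.

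**Limitations.** For $K\ge4$ the bounds match up to the peak and again from $m\asymp\varepsilon^{-(K-1)}$ onwards, but the rate of decay in between remains open. The lower bounds choose both the class and the interval $J$, and their aware strategies are tailored to the class. We do not claim that REHVI or CHO-UCB attains the maximal advantage. The hard functions lie in a ball of any Matérn RKHS, but its radius depends on the class. Constants are not optimized, and observation noise is not covered.

## 6 Conclusion

With noise-free, bounded objectives, knowing the cardinality can save a factor proportional to the cardinality itself, and no post-hoc method can recover that factor. The saving is nevertheless limited by the accuracy alone, to order $\varepsilon^{-1/3}$ for two objectives and $\varepsilon^{-(K-1)/K}$ for more. For two and three objectives we also determined how it fades.

Two natural next steps are a sharp mixing inequality for four or more objectives and the price within a fixed RKHS ball.

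## A Algorithm Pseudocode

The constant $C_1$ is that of Lemma B.1. Calls are cached, so no cardinality is run twice.

**ACR**$(J=[M_-,M_+],\varepsilon)$

1. Set $M^*=\lceil(C_1/\varepsilon)^{K-1}\rceil$. If $M_+>M^*$, call at $\max\{M_-,M^*\}$.
2. For $m=M_-,2M_-,4M_-,\dots$ with $m\le\min\{M_+,M^*\}$, set $m'=\min\{2m,M_+,M^*\}$ and process the block $[m,m']$:
   - If $K\ge4$, call at $m,m+s,m+2s,\dots$ up to $m'$, where $s=\max\{1,\lfloor L/C_1\rfloor\}$.
   - If $K\le3$, let $\theta\le2^{-7}$ be the largest power of $1/2$ with $e(\theta)\le\varepsilon/4$, and set $\tau=\varepsilon/(8\theta)$. Run Refine$(m,D_0)$, where $D_0$ is the least power of two exceeding $m$.
3. Return the union of all archives.

**Refine**$(a,D)$

1. If $a>m'$, return.
2. If $D=1$ or $C_1uD\le\tau$, mark $[a,a+D)$ as *short*.
3. Otherwise, if $[a-2D,a+2D]\subseteq[m,m']$, call at $a-2D$, $a$ and $a+2D$. Mark $[a,a+D)$ as *flat* if $2v(a)-v(a-2D)-v(a+2D)\le\tau$.
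4. If the interval is marked, call at every element of $[a,a+D)\cap[m,m']$ congruent to $a$ modulo $\max\{1,\theta D\}$. If it is not, run Refine$(a,D/2)$ and Refine$(a+D/2,D/2)$.

## B Proof

We use four published results.

- **Schnyder (1989).** Take pairwise incomparable points of $\mathbb R^3$ with distinct values in each coordinate. Join $p$ and $q$ when no third point dominates their coordinatewise minimum $p\wedge q$. The resulting graph is planar.
- **Lipton and Tarjan (1979).** Deleting $O(\sqrt n)$ vertices splits any $n$-vertex planar graph into two nonadjacent parts of at most $2n/3$ vertices each.
- **Hobby and Rice (1965).** Given $r$ integrable functions on an interval, one can cut it at no more than $r$ points so that some union of the pieces carries half of every integral.
- **Bollobás and Leader (1991).** A set $X$ of at most half the vertices of the grid $\{1,\dots,n\}^r$, $r\ge2$, has at least $|X|^{1-1/r}$ edges to its complement.

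### B.1 The Value of Additional Points

**Lemma B.1.** There is $C_1\ge1$ such that, for all $Y\subseteq[0,1]^K$ and $M'\ge M\ge1$,
$$H_{M'}(Y)-H_M(Y)\le C_1M^{-1/(K-1)},\qquad H_{M+1}(Y)-H_M(Y)\le C_1M^{-K/(K-1)}.$$

*Proof.* We use the standard grid argument (cf. Papadimitriou and Yannakakis, 2000). Let $S$ be finite, and cut the cube into cells of side $1/n$. The cells form at most $Kn^{K-1}$ chains in the direction $\mathbf 1=(1,\dots,1)$. Keep one point of $S$ from the highest occupied cell of each chain. Every $p\in S$ then satisfies $p\le q+\mathbf 1/n$ for some kept $q$, so the lost hypervolume is at most $K/n$. Choosing $n\asymp M^{1/(K-1)}$ gives the first bound, which is trivial for $M<K$.

Now let $|S|=M+1$. By the first bound, some $S_0\subseteq S$ with at most $\lceil M/2\rceil$ points loses $O(M^{-1/(K-1)})$. At least $M/2$ points lie outside $S_0$. The regions that they dominate exclusively are disjoint and lie in the lost region. One of these points can therefore be deleted from $S$ at cost $O(M^{-K/(K-1)})$. ∎

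### B.2 The Mixing Inequality

*Proof of Lemma 4.1.* We treat solutions as lists, allowing repetitions. Given two lists $A$ and $B$, replace each point by a maximal point of $A\cup B$ that dominates it. This lowers neither hypervolume.

**Case $K=2$.** Let $A$ and $B$ have lengths $M-1$ and $M+1$. Sort the combined list by first coordinate and deal its entries alternately into lists $S$ and $S'$ of length $M$. The entries dominating a given $y$ are consecutive. So if $A$ or $B$ dominates $y$, then so does $S$ or $S'$. If both $A$ and $B$ dominate $y$, then so do both $S$ and $S'$. Integrating gives $H_{M-1}+H_{M+1}\le2H_M$. Hence $H_M$ is concave in $M$, which proves this case.

**Case $K=3$.** If $\theta m<1$, then $|M-a|<1$ and so $M=a=b$. Assume therefore that $\theta m\ge1$, and let $A$ and $B$ have lengths $a$ and $b$. We find a sublist $S$ of the combined list with
$$|S|\le M+O(\sqrt{\theta m}),\qquad \mathrm{HV}(S)\ge(1-\theta)\mathrm{HV}(A)+\theta\,\mathrm{HV}(B).\tag{1}$$
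Removing the excess points by Lemma B.1 then finishes the proof. Hypervolume is continuous and there are finitely many sublists. We may therefore perturb the $a+b$ points to be pairwise incomparable, with distinct values in each coordinate.

*The exchange graph.* Join $p\in A$ to $q\in B$ when no third point dominates $p\wedge q$. This graph $\Gamma$ is planar by Schnyder's theorem.

Every $y$ dominated by both lists is dominated by both ends of some edge. To see this, choose $p\in A$ and $q\in B$ above $y$ so that $p\wedge q$ has the largest coordinate sum. Suppose a third point $r$, say in $A$, dominates $p\wedge q$. Then $r\wedge q\ge p\wedge q$, strictly in any coordinate where $p_i<q_i$. Such a coordinate exists by incomparability, a contradiction.

Assign each $y$ dominated by only one list to the first point that dominates it. Let $w_p$ be the volume assigned to $p$. Then $w(B)-w(A)=\mathrm{HV}(B)-\mathrm{HV}(A)$, and every vertex cover $S$ of $\Gamma$ satisfies
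$$\mathrm{HV}(S)\ge\mathrm{HV}(A)-w(A\setminus S)+w(B\cap S).\tag{2}$$

*A balanced piece.* For $i=0,\dots,k$ we construct $\varphi_i:A\cup B\to[0,1]$ and a vertex set $Z_i$ such that:

- (i) for each $g\in\{1_A,1_B,w1_A,w1_B\}$, we have $\sum\varphi_ig=2^{-i}\sum g$;
- (ii) on each component of $\Gamma-Z_i$, the function $\varphi_i$ is identically $0$ or identically $1$;
- (iii) $|Z_i|\le C's_i$, where $s_i=\sqrt{2^{-i}m}\ge1$.

Start with $\varphi_0\equiv1$ and $Z_0=\emptyset$. Given stage $i$, let $X=Z_i\cup\operatorname{supp}\varphi_i$. By (i) and (ii), $|X|\le4s_i^2+|Z_i|$.

Order $X$ recursively by listing the two Lipton–Tarjan parts of $\Gamma[X]$ and then the separator. For any split of this order into a prefix and a suffix, the crossing edges are covered by the separators along one branch of the recursion. These contain $O(\sqrt{|X|})$ vertices.

Represent the ordered vertices by consecutive unit intervals. Apply Hobby–Rice to $1_{Z_i}$ and the four functions $\varphi_ig$. Let $\psi(p)$ be the selected fraction of the interval of $p$, with $\psi=0$ outside $X$.

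For each of the at most five cuts, take a vertex whose closed interval contains the cut, together with a cover of the edges crossing the split just after that vertex. Let $Z^*$ be the union of these vertices. Then $|Z^*|\le C\sqrt{|X|}$, and $\psi$ is identically $0$ or $1$ on each component of $\Gamma[X]-Z^*$. Set
$$\varphi_{i+1}=\varphi_i\psi,\qquad Z_{i+1}=Z^*\cup\{p\in Z_i:\psi(p)=1\}.$$

Property (i) is immediate. For (ii), let $p\notin Z_{i+1}$ have $\varphi_{i+1}(p)>0$. Then $\psi(p)=1$, so $p\notin Z_i$ and $\varphi_i(p)=\varphi_{i+1}(p)=1$. A neighbor $q\notin Z_{i+1}$ of $p$ lies in $X$ by (ii) at stage $i$. Hence $\psi(q)=1$, so $q\notin Z_i$ and $\varphi_{i+1}(q)=1$. For (iii), if $C'$ is large enough, then
$$|Z_{i+1}|\le\big(C'/2+C\sqrt{4+C'}\big)s_i\le C's_{i+1}.$$

Finally, take $S=Z_k\cup\{p\in A:\varphi_k(p)=0\}\cup\{q\in B:\varphi_k(q)=1\}$. By (ii) this is a vertex cover. By (i) and (ii),
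$$|S|\le|Z_k|+(1-\theta)a+\theta b,\qquad w(A\setminus S)\le\theta w(A),\qquad w(B\cap S)\ge\theta w(B).$$
Together with (2) and (iii), this proves (1). ∎

### B.3 Analysis of ACR

*Proof of Theorem 4.2.* Let $F(M)=H_M(\mathbf f(\mathcal X))$, and let $G(M)$ be the value of $H_M$ on the final archive. Then $G\le F$ everywhere, and $G\ge v\ge F-\varepsilon$ at every called cardinality.

By Lemma B.1, the call in step 1 serves all $M\in J$ above $M^*$. The same lemma proves correctness for $K\ge4$, where a block uses $O(\pi_K^+(m,\varepsilon))$ calls.

Now let $K\le3$, fix a block, and put $e_0=e(1/2)$. Since $e_0=e(\theta)/\sqrt{2\theta}$ and $\theta\le2^{-7}$,
$$\varepsilon\le\tau/16,\qquad e_0\le\sqrt{2\theta}\,\tau\le\tau/8.\tag{3}$$

*Approximate concavity.* On any subinterval of the block, each of $F$ and $G$ lies at most $2e_0$ below its chord. Indeed, suppose the largest deficit $\mu$ occurs at $y$. Apply Lemma 4.1 with weight $1/2$ to the endpoint nearest $y$ and its reflection in $y$. This gives $-\mu\ge-\mu/2-e_0$.

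Consequently the least concave majorant $\hat F$ of $F$ on the block satisfies $F\le\hat F\le F+2e_0$. Its slopes lie in $[0,C_1u]$.

*Correctness.* Let $M$ be an uncalled cardinality of the block, lying in the marked interval $[a,a+D)$. There is a called $M^-\ge a$ with $0<M-M^-<\theta D$. If the interval is short, then $F(M)-G(M)\le\varepsilon+C_1u\theta D\le2\varepsilon$.

If it is flat, let $\ell$ be the chord of $F$ on $[a-2D,a+2D]$. On this range $G-\ell\ge-\varepsilon-2e_0$. The concave function $\hat F-\ell$ is nonnegative at both ends. By the flatness test, it is at most $\tau/2+\varepsilon+2e_0$ at the midpoint, and hence at most twice that throughout. By (3), the values of $F-\ell$ and $G-\ell$ therefore lie in a common interval of length $\tau+3\varepsilon+6e_0\le2\tau$.

Let $h=(M-M^-)/\theta$, an integer smaller than $D$. Apply Lemma 4.1 to $G$ with the pair $(M^-,M^-+h)$, and to $F$ with the pair $(M,M-h)$. This gives
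$$(G-\ell)(M)\ge(G-\ell)(M^-)-2\theta\tau-e(\theta),$$
$$(F-\ell)(M^-)\ge(F-\ell)(M)-2\theta\tau-e(\theta).$$
Adding these yields $F(M)-G(M)\le\varepsilon+4\theta\tau+2e(\theta)\le2\varepsilon$.

*Number of calls.* Consider the intervals of length $D$ that are split. If there are any, then $C_1uD>\tau$. At most four are too close to an end of the block to be tested. Each of the others fails the test, so
$$2\hat F(a)-\hat F(a-2D)-\hat F(a+2D)>\tau-2\varepsilon-4e_0\ge\tau/3.$$
These second differences are nonnegative for every $a$ at which they are defined. Over $a\in m+D\mathbb Z$ they telescope along two residue classes modulo $2D$, to a total of at most $4C_1uD$.

Hence at most $\min\{16C_1uD/\tau,\ 2m/D\}$ intervals of length $D$ are split. Summing over powers of two gives $O(\sqrt{mu/\tau})$ splits. Each visited interval uses at most $3+1/\theta$ calls, so the block uses
$$O\Big(1/\theta+\sqrt{m/(L\theta)}\Big)$$
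calls, and never more than $m+1$. We have $\theta\asymp1$ for $K=2$ and $\theta\asymp\min\{1,L^2/m\}$ for $K=3$. In both cases the count is $O(\pi_K^+(m,\varepsilon))$.

For $m\le M^*$ we have $m/L\gtrsim1$. On this range, for every $K$, the function $\pi_K^+$ is within a constant factor of one with at most three power-law pieces, each with nonzero exponent. The sum over blocks is therefore $O(\max_{m\in J}\pi_K^+(m,\varepsilon))$. ∎

**Remark.** Suppose $\mathbf f$ is drawn from a known prior and each call has expected regret at most $\varepsilon$. Run ACR with $v(M)$ replaced by its expectation, so that the called cardinalities are deterministic. Lemmas 4.1 and B.1 are linear inequalities, so the proof applies to the expectations of $F$ and $G$. It gives the same bound on calls and $\mathbb E\,r_M\le2\varepsilon$ for every $M\in J$.

### B.4 From Hidden Sets to Hard Problems

Say that $Q$ *helps* $Y$ at $M$ if $H_M(Y\cup Q)>H_M(Y)$.

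**Definition B.2.** An *$R$-family* consists of finite sets $Y,Q_1,\dots,Q_R\subset(0,1]^K$ and an interval $J$ such that:

- (a) each $Q_j$ raises $H_{M_j}(Y)$ by more than $4\varepsilon$ for some $M_j\in J$;
- (b) at each $M\in J$, at most one $Q_j$ helps $Y$.

**Lemma B.3.** An $R$-family yields a class and a budget $T$ as in Theorem 5.1, with threshold $RT/4$ in part 2.

*Proof.* Let $n=|Y|+\max_j|Q_j|$ and $T=2n$. The domain consists of a copy of $Y$ and $Rn$ *drawers* $(j,i)$, $1\le i\le n$, where drawer $(j,i)$ is a copy of $Q_j$. The function $\mathbf f_{j,i}$ is the identity on $Y$ and on drawer $(j,i)$, and zero elsewhere.

Given $M$, an aware strategy evaluates $Y$. If some $Q_j$ helps at $M$, it also probes one input in each drawer $(j,i)$, and evaluates the whole drawer if the answer is nonzero. It uses at most $T$ evaluations, and by (b) its regret is zero.

Now take any strategy with budget at most $Rn/2$, and run it with all drawers set to zero. Some drawer $(j,i)$ is opened with probability at most $1/2$. On $\mathbf f_{j,i}$ the run is identical until that drawer is opened. With probability at least $1/2$ the archive thus lies in $Y\cup\{0\}$, and (a) gives $\mathbb E\,r_{M_j}>2\varepsilon$.

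To obtain smooth functions, give each input its own subinterval of $[0,1]$. Multiply its value by a known $C^\infty$ bump that is supported there, takes values in $[0,1]$, and equals $1$ at the center. The answer to any query is determined and dominated by the value at a center, so both bounds persist. ∎

### B.5 A Scaffold

From now on $m$ exceeds a large constant. Write $|p|$ for the coordinate sum of $p$. Following Bringmann, Cabello and Emmerich (2017), we use the *scaffold*
$$\Sigma=\{s\in\mathbb Z_{\ge1}^K:|s|=\nu\}.$$
Choose $\nu\asymp m^{1/(K-1)}$ so that its size $m_0=\binom{\nu-1}{K-1}$ lies in $[m,3m/2]$. We work in $[0,\nu]^K$ and finally divide all coordinates by $\nu$. A unit of volume then becomes $\nu^{-K}\asymp u$.

Let $\alpha=1/(8K)$. A point $p+x$, with base $p\in\mathbb Z_{\ge1}^K$ and offset $x\in(0,\alpha]^K$, has *type I* if $|p|=\nu-K+1$. It has *type II* if $K\ge3$ and $|p|=\nu-K+2$. Its *region* is the part of its box that $\Sigma$ does not dominate.

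Up to null sets, $\Sigma$ fails to dominate $y$ exactly when $|\lfloor y\rfloor|\ge\nu-K+1$. The regions are therefore as follows.

- A type I region is the box $[p,p+x]$.
- A type II region is $[p,p+x]$ together with $K$ rods. Rod $i$ has lower corner $p-e_i$, length $1$ in direction $i$, and width $x_j$ in each direction $j\ne i$.

Every region has volume at most $1/4$. For a set $S$ of such points, let $W(S)$ be the volume of the union of their regions.

**Lemma B.4.** For any finite set $A$ of points of types I and II, and any $k\ge0$,
$$H_{m_0+k}(\Sigma\cup A)=\mathrm{HV}(\Sigma)+\max\{W(S):S\subseteq A,\ |S|\le k\}.$$

*Proof.* Let $s\in\Sigma$. Every other scaffold point, and every base, is smaller than $s$ by at least $1$ in some coordinate. So $s$ alone dominates a cube of volume $(1-\alpha)^K\ge1/2$.

If a solution misses $i$ scaffold points, adding them gains at least $i/2$. Restoring the cardinality bound then takes at most $i$ deletions from $A$, each costing at most $1/4$. Thus some optimal solution contains $\Sigma$. ∎

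In both constructions below, $Y=\Sigma\cup A$ for a set $A$ of at most $m/2$ *visible* points. Cardinalities are counted without the scaffold, and adding $m_0$ places them in $[m,2m]$.

### B.6 Independent Gadgets

**Proposition B.5.** There is $c_1>0$ such that an $R$-family with $J\subseteq[m,2m]$ exists for every positive integer $R\le c_1\min\{m,\sqrt{m/L}\}$.

*Proof.* Take $R$ groups of $n=\lfloor m/(6R)\rfloor$ type I bases, all distinct. Put $\lambda_j=1-j/(2R)$, $t=1/(4R)$ and $\delta=t(1-t)$. At each base of group $j$, place a gadget of four points with offsets
$$\big(\lambda_j\alpha s/4,\ \alpha(4-s)/4,\ \alpha,\dots,\alpha\big),\qquad s\in\{1,2,3,2+t\}.$$
The points with $s=2+t$ form $Q_j$, and the others are visible.

Different gadgets have disjoint regions. In units of $\alpha^K/16$, a subset of one gadget has value $\lambda_j(8-\frac12\sum g^2)$. Here $g$ runs over the lengths of the gaps into which its values of $s$ cut $[0,4]$. The best values with at most $0,1,2,3,4$ points are therefore
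$$\lambda_j\,(0,4,5,6,6)\ \text{ without the hidden point},\qquad \lambda_j\,(0,4,5+\delta,6,6+\delta)\ \text{ with it}.$$

Put $k_j=Rn+2nj$, and let the admissible cardinalities be $[k_0,k_R]$. For each $k\in[k_{j-1},k_j]$, some visible set of size $k$ maximizes $W(S)-\lambda_j|S|$ over all visible sets. It takes three points per gadget in groups before $j$, one in groups after $j$, and between one and three in group $j$.

For $i\ne j$ we have $\lambda_i\delta\le|\lambda_i-\lambda_j|$ and $\lambda_i\delta\le\lambda_j$. So this set remains a maximizer when $Q_i$ becomes available, and $Q_i$ does not help at $k$. This proves (b).

At $k=k_{j-1}+n$ we can take two points in every gadget of group $j$. The set $Q_j$ then gains $n\lambda_j\delta\gtrsim m/R^2$. After rescaling the gain is $\gtrsim um/R^2$, which exceeds $4\varepsilon$ if $c_1$ is small. ∎

### B.7 Coupled Gadgets

Let $K\ge3$ and $\gamma=(K-1)/(K-2)$, so that $\kappa=(\gamma+1)/2$. Put $\Lambda=\max\{1,C_0L\}$ for a large constant $C_0$.

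**Proposition B.6.** There is $c_2>0$ such that, if $\Lambda^\gamma\le c_2m$, an $R$-family exists with $J\subseteq[m,2m]$ and $R\gtrsim m/\Lambda^\kappa$.

*Proof.* Put $\Delta=\Lambda^\kappa$ and $P=\lceil\Lambda^{(\gamma-1)/2}\rceil$. Then
$$\Lambda\le\Delta,\qquad \Lambda^\gamma/P\le\Delta,\qquad P\Lambda\le2\Delta,\qquad P\Delta\le2\Lambda^\gamma.\tag{4}$$
Since $P=O(\sqrt\nu)$, we can choose a multiple $n$ of $P$ in $[c'\nu/2,c'\nu]$, for a small constant $c'$. The *sites* are the vectors $v\in\{0,\dots,2n\}^{K-1}$, and there are at most $m/2$ of them.

**Step 1: Geometry.** Let $\delta_0=e_1-e_K$ and $\delta_i=e_{i+1}-e_i$ for $1\le i<K$. Fix a type II base $p_0$ near the center of its layer. At site $v$ we place a visible point $a_v$, and possibly a hidden point $h_v$, with respective bases
$$p_v=p_0+\sum_{i=1}^{K-1}v_i(\delta_0-\delta_i)\qquad\text{and}\qquad p_v+\delta_0.$$
The bases have positive coordinates because $c'$ is small. Different sites have different $p_v$, because the vectors $\delta_0-\delta_i$ are linearly independent.

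Type II regions with distinct bases overlap only if the bases differ by some $e_i-e_j$, and such a step changes $\sum_l l\,p_l$ modulo $K$. This residue is constant on visible bases, and constant on hidden bases. So visible regions are pairwise disjoint, and so are hidden regions. It follows that $W(S)$ is the sum of the region volumes minus the sum of the pairwise overlaps.

All offsets have the form $\xi\mathbf 1$ with $\xi\in[\alpha/2,\alpha]$, and we measure volume in units of $(\alpha/2)^K$. The base of $h_v$ differs from that of $a_v$ by $\delta_0$, and from that of $a_{v+e_i}$ by $\delta_i$. Each such pair has two rods with a common lower corner, so it overlaps by at least $1$.

Call the volume of a point's region its *weight*. Varying $\xi$ lets us prescribe any weight in $[\lambda-1,\lambda+K]$, for a suitable constant $\lambda$.

**Step 2: Weights.** Call a site *free* if all its coordinates are odd, and *core* otherwise. There are $N=n^{K-1}\asymp m$ free sites. Let $N_0$ be the number of core sites. Let $\Gamma$ be the graph on the points $a_v,h_v$ of core sites, with edge set $E$ consisting of the pairs $a_vh_v$ and $h_va_{v+e_i}$.

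A free site $v$ has *level* $\ell_v=\frac{v_1-1}{2}\bmod P$, and we put $t_v=\ell_v/(100P)$. Each level contains $N/P$ sites. Order the free sites by decreasing level, and let $O_k$ consist of the first $k$.

Give $a_v$ weight $\lambda+\frac12\deg_\Gamma(a_v)$ at core sites and $\lambda+t_v$ at free sites. The admissible cardinalities are $[N_0,N_0+N]$. A best visible set of size $N_0+k$ is the set $S_k$ of all $a_v$ with $v$ core or in $O_k$.

Fix $k\in[1,N]$. Let $t$ be the value of $t_v$ at the $k$-th free site, and put $\beta=\Lambda/N\le1/16$. The *controller* of a free site $v$ is the core site $c(v)=v+e_1$ if $v\in O_k$, and $c(v)=v-e_1$ otherwise. Its *link* is the pair $h_va_{c(v)}$ in the first case and $h_{c(v)}a_v$ in the second. Put
$$b_v=\beta+\big(t_v-t-\tfrac18\big)\,1[v\in O_k].$$
The hidden set $Q^{(k)}$ consists of:

- the points $h_v$ for $v\in O_k$, with weight $\lambda+t+\frac18$;
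- the points $h_c$ for core sites $c$, with weight $\lambda+\frac12\deg_\Gamma(h_c)+\sum_{v:\,c(v)=c}b_v$.

Then
$$|Q^{(k)}|=|S_k|,\qquad W(Q^{(k)})=W(S_k)+\Lambda.\tag{5}$$

**Step 3: An inequality for improving sets.** Suppose $Q^{(k)}$ helps at an admissible cardinality $N_0+k+d$. Then some $S\subseteq A\cup Q^{(k)}$ of exactly that size has $W(S)>W(S_{k+d})$. We will show that $|d|=O(\Delta)$.

Write $\Phi(S)=W(S)-(\lambda+t)|S|$. Call an edge of $\Gamma$ *defective* if it has zero or two ends in $S$, and let $U$ count these edges. The half-degrees of the core points of $S$, minus the number of edges of $\Gamma$ inside $S$, add up to $(|E|-U)/2$. The number of core points of $S$ differs from $N_0$ by at most $U$.

Call a free site *locked* if $S$ contains only the hidden point of its controller, and *open* if $S$ contains only the visible one. Call it *broken* otherwise. A core site controls at most two free sites, so at most $2U$ sites are broken.

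For a free site let $\sigma_v=|S\cap\{a_v,h_v\}|$ and $\sigma_v^0=1[v\in O_k]$. Let $o_v$ count how many of the pair $a_vh_v$ and the link of $v$ lie inside $S$. The contribution of $v$ to $\Phi(S)-\Phi(S_k)$ is at most
$$\omega_v=(t_v-t)\big(1[a_v\in S]-\sigma_v^0\big)+\tfrac18\,1[h_v\in S]+b_v\,1[h_{c(v)}\in S]-o_v.$$
We have $|t_v-t|\le1/100$, with $t_v\ge t$ on $O_k$ and $t_v\le t$ elsewhere. Checking the at most four states of a site gives the following bounds.

| Site | State | Upper bound on $\omega_v$ |
|---|---|---|
| locked | $\sigma_v=\sigma_v^0$ | $\beta$ |
| locked | $\sigma_v\ne\sigma_v^0$ | $\beta-1/8$ |
| open | $\sigma_v=\sigma_v^0$ | $0$ |
| open | $\sigma_v=1-\sigma_v^0$ | $-\lvert t_v-t\rvert$ |
| open | $\sigma_v=2$ | $-1/8$ |
| broken | any | $3/16$ |

Let $N_1$ count the locked sites, and let $B$ count the sites in the second and fifth rows. Let $Z$ be the set of sites in the fourth row, and put $\operatorname{cost}(Z)=\sum_{v\in Z}|t_v-t|$. Summing all contributions gives
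$$\Phi(S)-\Phi(S_k)\le\beta N_1-\big(\tfrac18-\tfrac1{100}\big)U-\tfrac18B-\operatorname{cost}(Z).\tag{6}$$

Let $\psi(x)=\Phi(S_k)-\Phi(S_{k+x})$. This is the sum of $|t_v-t|$ over $O_k\triangle O_{k+x}$, so $\psi$ is $\frac1{100}$-Lipschitz. Put $z=\sum_{v\in Z}(\sigma_v-\sigma_v^0)$. Counting points gives $|d-z|\le3U+B$.

Toggling the points $a_v$, $v\in Z$, in $S_k$ produces a visible set of size $N_0+k+z$. Hence $\operatorname{cost}(Z)\ge\psi(z)$. By assumption, the left side of (6) exceeds $-\psi(d)\ge-\psi(z)-(3U+B)/100$. Therefore
$$\tfrac1{12}(U+B)+\big(\operatorname{cost}(Z)-\psi(z)\big)<\beta N_1\le\Lambda,\tag{7}$$
and both terms on the left are nonnegative.

**Step 4: Almost all sites are locked.** Regard the free sites as a grid of side $n$. Let $X$ be the set of sites that are not locked, and let $\partial X$ be its edge boundary.

The controllers of two neighboring free sites are joined by a path of core sites of length at most eight. First make the second coordinate even, then adjust the first coordinate, and then adjust the others. This uses $K\ge3$. If no edge of $\Gamma$ at or between the sites of this path is defective, both controllers have the same state. Hence $|\partial X|\lesssim U\le12\beta N_1$.

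By (7), $N_1>0$. If $N_1\le N/2$, the grid isoperimetric inequality gives $N_1^{1/\gamma}\lesssim\beta N_1$, and hence $N^{1/\gamma}\lesssim\Lambda$. This is impossible when $c_2$ is small. So $|X|\le N/2$, and the same inequality gives $|X|\lesssim\Lambda^\gamma$.

**Step 5: The cardinality cannot move far.** Cut $X$ into maximal runs in direction $e_1$. A full line meets all levels equally often. There are at most $|\partial X|$ other runs, and a run of length $r$ meets each level at most $r/P+1$ times. By (4), each level thus contains at most $|X|/P+|\partial X|\le C_3\Delta$ sites of $X$.

Since $Z\subseteq X$, the $i$-th cheapest site of $Z$ lies at least $i/(2C_3\Delta)-1$ levels from the level of $t$. Since $|Z|\ge|z|$, this gives the first of the bounds
$$\operatorname{cost}(Z)\ge\frac1{100P}\Big(\frac{z^2}{4C_3\Delta}-|z|\Big),\qquad \psi(z)\le\frac{|z|}{100P}\Big(1+\frac{|z|P}N\Big).$$
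The second holds because each level has $N/P$ sites.

By (4), $P/N\le1/(8C_3\Delta)$ when $c_2$ is small. Then (7) gives
$$\frac{z^2}{8C_3\Delta}-2|z|<100P\Lambda\le200\Delta.$$
Thus $|z|\lesssim\Delta$, and $|d|\le|z|+3U+B\le C_4\Delta$.

Finally, choose $R\gtrsim N/\Delta$ values of $k$ that are more than $2C_4\Delta$ apart, and take the corresponding sets $Q^{(k)}$. The bound on $d$ gives (b). By (5), each set gains $\gtrsim\Lambda u$ after rescaling, which exceeds $4\varepsilon$ when $C_0$ is large. This gives (a). ∎

### B.8 Completing the Proofs

*Proof of Theorem 5.1.* If $c$ is small, the hypothesis forces both $m$ and $\pi_K^-(m,\varepsilon)$ to be large. Up to a constant factor, $\pi_K^-$ is then the larger of $\min\{m,\sqrt{m/L}\}$ and, for $K\ge3$, the quantity $m/\Lambda^\kappa$.

Proposition B.5 gives a family of the first order. Proposition B.6 gives one of the second order when $\Lambda^\gamma\le c_2m$. Otherwise
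$$m/\Lambda^\kappa=\sqrt{m/\Lambda}\,\sqrt{m/\Lambda^\gamma}\lesssim\min\{m,\sqrt{m/L}\},$$
and the first family suffices. Lemma B.3 completes the proof. ∎

*Proof of Theorem 5.2.* Take a problem with $J\subseteq I$, and use its optimal aware strategies as the solver in ACR. Theorem 4.2 gives the upper bound.

For the lower bound, let $m$ maximize $\pi_K^-$ on $I$, and replace it by $\min\{m,\lfloor M_+/2\rfloor\}$. This changes $\pi_K^-$ by at most a constant factor and ensures $[m,2m]\subseteq I$. Apply Theorem 5.1, or the bound $\Pi_K\ge1$ if its hypothesis fails.

It remains to evaluate the maxima on $[1,M]$ for $M\ge2$, since $M=1$ is trivial. For $K=2$ we have $\sqrt{m/L}=(\varepsilon m)^{-1/2}$, which decreases and equals $m$ at $m=\varepsilon^{-1/3}$. For $K\ge3$, both $\pi_K^-$ and $\pi_K^+$ equal $1+m$ while $L\le1$, that is, for $m\le\varepsilon^{-(K-1)/K}$. Beyond that point both are $O(1+m/L)$, and $m/L=\varepsilon^{-1}m^{-1/(K-1)}\le\varepsilon^{-(K-1)/K}$. This gives the stated orders. ∎
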